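# JOUST: Deleting About √n of n Independent Actions Explains Most Outputs of Any Diverse Recommender

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation is a set of a user's own actions whose deletion removes a recommendation. PRINCE computes smallest such sets for Personalized PageRank, but methods for general recommenders are heuristic. We give a size guarantee that holds for every recommender, accessed as a black box.

Suppose that a user's $n$ actions are drawn independently from known distributions, and that none of the $M$ items is the top recommendation for more than a fraction $p$ of users. Our algorithm, JOUST, runs in time polynomial in $n$, the catalog sizes and $1/\delta$. With probability at least $1-kp-\delta$ over the user and the algorithm's coins, it evicts the top item from the top-$k$ list by deleting

$$O\Big(\ell\sqrt{\tfrac{kn}{\ell+\ln(1/p)}}+k\ln\tfrac M\delta\Big)$$

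actions, where $\ell=\ln(12k/\delta)$. This is a bound over all recommenders, and the returned set need not be the individual user's minimum. For long enough histories, PageRank recommenders match the bound up to constants, both when $k=1$ and when $M=\Theta(k)$. Explainers that test only polynomially many subsets of the user's history can be forced to delete almost linearly many actions. We also give a weaker guarantee for dependent actions, given a reversible Markov chain on histories.

## 1 Introduction

**Motivation.** Ghazimatin et al. [1] proposed explaining a recommendation by a few of the user's own actions, chosen so that the item disappears when they are deleted. Their method, PRINCE, rests on an identity specific to Personalized PageRank (PPR). In their experiments, explanations were short, and they became shorter as the pool of replacement items grew. Whether this form of explanation works in general depends on two questions. Does an arbitrary recommender have short explanations? If so, can they be found without understanding the model?

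**Limitations of state-of-the-art.** Later methods use influence estimates or search [2, 3]. They carry no guarantee of success with a small set. For example, ACCENT's sets were counterfactual in about 57% and 82% of cases on its two test models [2].

Theory offers two partial answers. Computational concentration of measure finds about $\sqrt n$ changes that alter a sufficiently balanced function of independent inputs [4, 5]. However, it *substitutes* inputs, so its output refers to actions that the user never took. An argument of Bar-Joseph and Ben-Or [6] does handle *deletions*. In our setting it gives size $O(k\sqrt{n\ln(M/\delta)})$. It provides no efficient algorithm, is linear in $k$, and grows with the catalog.

**Approach.** Take $k+1$ similar histories with different top items. The top-$k$ list of their intersection must miss one of these items, so one of the histories has a short explanation. The difficulty is to make that history the real user's.

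JOUST (**JO**int **U**ser **S**imulation and **T**ournament) generates, for every item, a synthetic history close to the real one. It then runs a knockout tournament of intersections, which leaves at most $k$ histories unexplained. The real history is planted among the synthetic ones so that no recommender can single it out to survive.

**Contributions.**

- For independent actions, we prove the bound in the abstract for every recommender (Theorem 4.1). For $k=1$, constant $\delta$ and $p=M^{-\Omega(1)}$, the size is $O(\sqrt{n/\ln M}+\ln M)$. The leading term shrinks as recommendations become more diverse.
- We give matching lower bounds on PPR recommenders with long enough histories, for $k=1$ and for $M=\Theta(k)$ (Theorems 5.1 and 5.2).
- An explainer that queries only $Q$ subsets of the history can need size $\Omega(n/(\ln M\ln(QM)))$ (Theorem 5.3). So the ability to evaluate other histories is necessary.
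- Actions may be dependent if the provider can run a reversible chain of single-action edits. If the top item is hard to predict $T$ edits ahead, most users receive explanations of size $O(k\sqrt{T\ell})$ (Theorem 6.1).

## 2 Computational Model

**Histories and recommenders.** A *history* is a subset of a finite universe of actions. There is a set $I$ of $M$ items, and a list length $1\le k<M$. A *recommender* maps each history $y$ to a list $\Lambda(y)\subseteq I$ of $k$ items and a top item $f(y)\in\Lambda(y)$.

These maps are arbitrary. Other users' data and all random seeds are fixed. Any retraining, and any filtering of consumed items, is part of the map and is applied to $y$.

**Counterfactual explanations.** A set $A\subseteq x$ is an *explanation* for history $x$ if $f(x)\notin\Lambda(x\setminus A)$. For $k=1$, this says that the top recommendation changes, as in [1].

**Populations.** A *population* is a distribution $\mu$ over histories. The *popularity* of item $a$ is $p_a=\Pr_{X\sim\mu}[f(X)=a]$.

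In Sections 3–5, actions are *independent*. A history is $\{(i,x_i):1\le i\le n\}$, where the $x_i$ are drawn independently from explicitly given distributions $\mu_i$ on a finite set $\Sigma$. We identify this history with the sequence $(x_1,\dots,x_n)$. A *density* at position $i$ is a nonnegative function with $\mu_i$-mean 1.

**Formal problem statement.** Given $X\sim\mu$ and black-box access to the recommender, find a small explanation for $X$. Recommender calls, elementary operations on reals and uniform random numbers have unit cost.

Some failures are unavoidable. A recommender may show the same $k$ items on every incomplete history. If each has popularity $p$, then a fraction $kp$ of users has no explanation at all.

## 3 The JOUST Algorithm

The parameters are $\delta\in(0,1)$ and $p\in[1/M,1]$. Put

$$\xi=\frac{\delta}{12k},\qquad \ell=\ln\frac1\xi,\qquad L=\ln\frac1p,\qquad \varepsilon=\min\Big\{1,\frac{60\ell}{L}\Big\},$$

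with $\varepsilon=1$ if $L=0$.

**The tournament.** Suppose we have one history $x^a$ for each item $a$, called its *entrant*. Discard the entrants with $f(x^a)\ne a$. While more than $k$ remain, take the first $k+1$ in a fixed order and let $y$ be their intersection. Each of them with $f(x^a)\notin\Lambda(y)$ leaves the tournament, with the explanation $x^a\setminus y$.

The $k+1$ top items are distinct, so some entrant leaves in every round. At most $k$ entrants *survive*.

**Guiding densities.** For an item $a$ and a prefix $x_{\le i}$, let

$$v_a(x_{\le i})=\xi/M+\Pr[f(X)=a\mid X_{\le i}=x_{\le i}].$$

Let $\hat v_a$ be the estimate obtained from random completions of the prefix. Since $v_a\ge\xi/M$, Hoeffding's inequality [7] and a union bound show that

$$O\big(n^2M^2\xi^{-4}\ln(Mn|\Sigma|^n/\xi)\big)$$

completions per entry make *all* entries correct within a factor $e^{\pm\xi/(2n)}$, with probability at least $1-\xi$. The table is independent of the user. Its entries are generated only when needed. We condition on a correct table.

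Given a prefix $x_{<i}$, the *guide* for $a$ is the positive density

$$r_i(z)=\frac{\hat v_a(x_{<i}z)}{\sum_{z'}\mu_i(z')\,\hat v_a(x_{<i}z')}.$$

We have $r_i(x_i)\ge e^{-\xi/n}v_a(x_{\le i})/v_a(x_{<i})$. Telescoping gives

$$R_a(x):=\prod_i r_i(x_i)\ \ge\ \frac1{m_a}\quad\text{if }f(x)=a,\qquad m_a:=e^{\xi}\Big(p_a+\frac\xi M\Big).\tag{1}$$

Note that $\sum_a m_a\le2$. If $p_a\le p$, then $m_a\le\min\{2p,\ p+4\xi\}$.

We measure how far a guide is from the constant density by

$$H_i=1-\mathbb E_{\mu_i}\sqrt{r_i}=\tfrac12\,\mathbb E_{\mu_i}(1-\sqrt{r_i})^2\in[0,1].$$

**Generating entrants.** All entrants are generated from one *hub* $(w,\sigma,U)$. At position $i$, the hub holds an action $w_i$, a mark $\sigma_i\in\{0,1\}$, and a number $U_i\in[0,1]$.

The entrant $x$ for item $a$ is built from left to right. It *moves* at $i$ if $x_i\ne w_i$. It keeps two counters:

- $S$ is the sum of $H_i$ over the marked positions processed so far.
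- $N$ is the number of moves at unmarked positions so far.

Once $S+N/2\ge2\ell$, the entrant is *frozen* for all later positions and the counters stop. Thus $S\le3\ell$ and $N\le6\ell$ throughout.

At position $i$, define a second density

$$t_i=\begin{cases}r_i&\text{if the entrant is frozen},\\ 1&\text{if it is not frozen and }\sigma_i=1,\\ \min\{\max\{r_i,c\},\,ec\}&\text{otherwise.}\end{cases}\tag{2}$$

Here $c$ is the least number in $[1/e,1]$ that gives $t_i$ mean 1. It exists by continuity and can be found by sorting the values of $r_i$.

Let $q_i=(1-r_i(w_i)/t_i(w_i))_+$. If $U_i\ge q_i$, set $x_i=w_i$. Otherwise draw $x_i$ with probability proportional to $\mu_i\cdot(r_i-t_i)_+$. In particular, a frozen entrant copies the hub.

**Planting the user.** For the real history, we reverse this procedure and generate the hub from the entrant.

> **Algorithm 1: JOUST**
>
> **Input:** a history $x$. **Output:** an explanation for $x$, or failure.
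>
> 1. Set $a\leftarrow f(x)$ and $x^a\leftarrow x$.
> 2. For $i=1,\dots,n$:
>    - Draw $\sigma_i\sim\mathrm{Bernoulli}(\varepsilon)$. Compute $r_i$ and $t_i$ for item $a$.
>    - With probability $\min\{1,t_i(x_i)/r_i(x_i)\}$, set $w_i\leftarrow x_i$. Otherwise draw $w_i$ proportionally to $\mu_i\cdot(t_i-r_i)_+$.
>    - Draw $U_i$ uniformly from $[q_i,1]$ if $w_i=x_i$, and from $[0,q_i)$ otherwise. Update $S$ and $N$.
> 3. Generate the entrants $x^b$ for $b\ne a$ from the hub, independently.
> 4. Run the tournament. If $x^a$ leaves, return its explanation. Otherwise report failure.

The algorithm reads $O(Mn|\Sigma|)$ table entries, so its running time is polynomial in $n$, $|\Sigma|$, $M$ and $1/\delta$. Every returned set has been verified by a recommender call.

## 4 Correctness Proof

The proof has two parts:

(i) The real user rarely survives the tournament (Lemmas 4.2 and 4.3).

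(ii) Any $k+1$ entrants have a large intersection (Lemma 4.4).

**Theorem 4.1.** *Let actions be independent, and let the recommender be arbitrary. There is a bound*

$$s=O\Big(\ell\sqrt{\frac{kn}{\ell+\ln(1/p)}}+k\ln\frac M\delta\Big),$$

*with an absolute implied constant, such that for $X\sim\mu$,*

$$\Pr\big[\,p_{f(X)}\le p\ \text{ and JOUST returns no explanation of size at most }s\,\big]\le kp+\delta.$$

The theorem does not require all items to be unpopular. For a skewed recommender, it covers the users whose top item lies in the long tail.

A *bracket* $\zeta$ consists of a hub and all its entrants. We compare two distributions:

- Under $\pi$, the variables $w_i\sim\mu_i$, $\sigma_i\sim\mathrm{Bernoulli}(\varepsilon)$ and $U_i\sim\mathrm{Unif}[0,1]$ are independent. Every entrant is generated from this hub.
- $\Pi$ is the joint law of $f(X)$ and the bracket built by Algorithm 1 on $X\sim\mu$.

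We use the same symbols for their densities. For the entrant $x=x^a$, define

$$\omega_a=\prod_i\frac{t_i(w_i)}{r_i(x_i)}.$$

Let $\operatorname{top}_k$ denote the sum of the $k$ largest entries of a vector.

**Lemma 4.2.** *$\Pi(a,\zeta)=\mathbf 1[f(x^a)=a]\,\omega_a(\zeta)\,\pi(\zeta)$.*

*Proof.* Fix $a$, the earlier positions and $\sigma_i$. Let $\Gamma_i$ be the following coupling of $r_i\mu_i$ and $t_i\mu_i$:

$$\Gamma_i(z,z)=\mu_i(z)\min\{r_i(z),t_i(z)\},$$

$$\Gamma_i(z,z')=\frac{\mu_i(z)(r_i-t_i)_+(z)\cdot\mu_i(z')(t_i-r_i)_+(z')}{\mathbb E_{\mu_i}(r_i-t_i)_+}\qquad(z\ne z').$$

The second expression is read as zero if its denominator vanishes.

Under $\pi$, the pair $(x_i,w_i)$ has probability $\Gamma_i(x_i,w_i)/t_i(w_i)$. In Algorithm 1, the factor $\mu_i(x_i)$ times the probability of choosing $w_i$ equals $\Gamma_i(x_i,w_i)/r_i(x_i)$.

The marks contribute the same factor in both processes. So does $U$ given $(x,w,\sigma)$, and so do the other entrants given the hub. Multiplying the ratios proves the claim. ∎

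Each bracket has at most $k$ survivors. Hence, whenever $\Pi(a,\zeta)\le\theta_a(\zeta)\pi(\zeta)$ on an event $\mathcal G$, with $\theta_a\ge0$, we have

$$\Pi[\mathcal G\text{ and the real user survives}]\le\mathbb E_\pi\operatorname{top}_k\big((\theta_a)_a\big).\tag{3}$$

It remains to show that $\omega_a$ is usually small. Put $\theta=p+4\xi$.

**Lemma 4.3.** *$\Pi[\,p_a\le p\text{ and }\omega_a>\theta\,]\le6\xi$.*

*Proof.* Fix $a$ with $p_a\le p$. The measure $R_a\mu$ is a probability distribution, under which $x_i\sim r_i\mu_i$ given the prefix. Let $\Pr_a$ be the law of step 2, run for item $a$ on a history from this distribution, whatever its top item.

By (1), an event contained in $\{f(x)=a\}$ has $\Pi$-probability at most $m_a$ times its $\Pr_a$-probability. Since $\sum_a m_a\le2$, it suffices to prove

$$\Pr\nolimits_a[f(x)=a,\ \omega_a>\theta]\le3\xi.\tag{4}$$

Under $\Pr_a$, given the past and $\sigma_i$, the pair $(x_i,w_i)$ has law $\Gamma_i$. Write $\rho_i=t_i(w_i)/r_i(x_i)$. At a frozen position, $\rho_i=1$. At other positions we have three conditional estimates.

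*Marked positions.* Here $t_i=1$, so $\mathbb E\sqrt{\rho_i}=\mathbb E_{\mu_i}\sqrt{r_i}=1-H_i$.

*Unmarked positions.* A move requires $r_i(x_i)>t_i(x_i)$ and $r_i(w_i)<t_i(w_i)$. By (2), this forces $t_i(x_i)=ec$ and $t_i(w_i)=c$. Therefore

$$\mathbb E\big[\rho_i\,e^{\mathbf 1[x_i\ne w_i]}\big]=\mathbb E\,\frac{t_i(x_i)}{r_i(x_i)}=1.$$

By Jensen's inequality, $\mathbb E[\sqrt{\rho_i}\,e^{\mathbf 1[x_i\ne w_i]/2}]\le1$.

*Both kinds.* The value $t_i$ lies between $1$ and $r_i$, and $t_i\le e$. Thus $|t_i-1|\le(1+\sqrt e)\,|\sqrt{r_i}-1|$, and

$$\mathbb E\,t_i(w_i)=\mathbb E_{\mu_i}t_i^2\le1+15H_i.$$

Let $S$ and $N$ be the final counters. Let $V$ be the sum of $H_i$ over all positions that are not frozen, and let $W$ be the product of $t_i(w_i)$ over those positions. Multiplying the conditional estimates gives

$$\mathbb E_a\big[\sqrt{\omega_a}\,e^{S+N/2}\big]\le1,\qquad \mathbb E_a\big[\sqrt{\omega_a}\,e^{\varepsilon V}\big]\le1,\qquad \mathbb E_a\big[We^{-15V}\big]\le1.\tag{5}$$

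For the middle inequality, $H_i$ is determined before $\sigma_i$ is drawn. Averaging over $\sigma_i$ then gives $\mathbb E\sqrt{\rho_i}\le1-\varepsilon H_i$.

Since $\theta\ge\xi$, the first inequality yields

$$\Pr\nolimits_a[\omega_a>\theta,\ S+N/2\ge2\ell]\le\xi^{3/2}.$$

Now suppose that $S+N/2<2\ell$ and $f(x)=a$. The entrant never froze, so $\omega_a=W/R_a\le m_aW$.

If $\varepsilon=1$, then $W=1$ and $\omega_a\le m_a\le\theta$, which proves (4).

If $\varepsilon<1$, then $L>60\ell$ and $\varepsilon L=60\ell$. There are two cases.

- If $V\ge L/30$, then $\varepsilon V\ge2\ell$. By the middle inequality in (5), this occurs together with $\omega_a>\theta$ with probability at most $\xi^{3/2}$.
- If $V<L/30$ and $\omega_a>\theta$, then $W>\xi/(2p)$, so $We^{-15V}>\xi e^{L/2}/2$. By the last inequality in (5), this has probability at most $2\xi^{29}$.

Adding the three bounds proves (4). ∎

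For a set $J$ of $k+1$ items, let $E_J$ be the set of positions at which some entrant in $J$ moves. Put

$$\lambda=(k+2)\ln M+\ell+2,\qquad s=6(k+1)\ell+\lambda+2\sqrt{24(k+1)\ell\,(2\varepsilon n+\lambda)}.$$

Since $\varepsilon\le61\ell/(\ell+L)$ and $k<M$, this $s$ has the order stated in Theorem 4.1.

**Lemma 4.4.** *$\pi[\,|E_J|>s\text{ for some }J\,]\le\xi/(2M)$.*

*Proof.* Fix $J$. At most $6(k+1)\ell$ unmarked positions lie in $E_J$.

Consider a marked position $i$ and condition on the past. Let $r_i^a$ and $H_i^a$ refer to the entrant for $a$. All entrants use the same $U_i$. Hence the probability that some entrant in $J$ moves is

$$\beta_i=\mathbb E_{\mu_i}\max_a(1-r_i^a)_+\le\Big(\sum_a\mathbb E_{\mu_i}(1-r_i^a)_+^2\Big)^{1/2}\le\Big(8\sum_aH_i^a\Big)^{1/2}.$$

Here $a$ ranges over the members of $J$ that are not frozen, and we used $(1-r)_+\le2|1-\sqrt r|$.

Let $n'$ be the number of marked positions. Each entrant has $S\le3\ell$, so Cauchy–Schwarz gives

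$$\sum_{i\text{ marked}}\beta_i\le\sqrt{24(k+1)\ell\,n'}.$$

Let $C_J$ count the marked positions in $E_J$. An indicator with conditional mean $\beta$ has exponential moment at most $e^{2\beta}$. Therefore

$$\mathbb E\exp\Big(C_J-2\sum_{i\text{ marked}}\beta_i\Big)\le1,\qquad \mathbb E\exp(n'-2\varepsilon n)\le1.$$

Each exponent exceeds $\lambda$ with probability at most $e^{-\lambda}$. If none does, then $|E_J|\le s$ for all $J$. A union bound gives failure probability at most $2M^{k+1}e^{-\lambda}\le\xi/(2M)$. ∎

*Proof of Theorem 4.1.* The entrants in $J$ agree outside $E_J$. So an explanation produced in their round has size at most $|E_J|$. If $p_{f(X)}\le p$ and the algorithm fails to return an explanation of size at most $s$, one of four events occurs:

1. The table is incorrect. This has probability at most $\xi$.
2. The top item has $p_a\le p$ and $\omega_a>\theta$. By Lemma 4.3, this has probability at most $6\xi$.
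3. We have $\omega_a\le\theta$ and the user survives. By Lemma 4.2 and (3), this has probability at most $k\theta$.
4. We have $\omega_a\le\theta$ and some $|E_J|$ exceeds $s$. By Lemmas 4.2 and 4.4, this has probability at most $M\theta\cdot\xi/(2M)\le\xi$.

The total is at most $kp+(4k+8)\xi\le kp+\delta$. ∎

## 5 Lower Bounds from Graph Recommenders

### 5.1 Setup

**Graphs.** Let each action carry a vector $z\in\{0,1\}^M$. The user node $u$ has an edge to one node for each action in her history $y$. That node has $M$ outgoing edges. The $a$-th leads to item $a$ if $z_a=1$, and to the $a$-th of $M$ dummy nodes otherwise. Items and dummy nodes have only self-loops.

With teleportation probability $\alpha\in(0,1)$ and $y\ne\emptyset$,

$$PPR(u,a)=\frac{(1-\alpha)^2}{M|y|}\sum_{(i,z)\in y}z_a.$$

We call the sum the *score* of $a$. Ties are broken by item index.

**A binomial estimate.** Let $B\sim\mathrm{Bin}(m,1/2)$ with $m\ge64\ln M$, and put $\tau=\sqrt{m\ln M}\le m/8$. For every real $b$ and integer $0\le s\le\tau$,

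$$\Pr[B\ge b+s]\ge e^{-12s\sqrt{(\ln M)/m}}\,\big(\Pr[B\ge b]-M^{-2}\big).\tag{6}$$

To see this, note that $\Pr[B>m/2+\tau]\le M^{-2}$ by Hoeffding's inequality. For $0\le j\le m/2+2\tau-1$,

$$\frac{\Pr[B=j+1]}{\Pr[B=j]}=\frac{m-j}{j+1}\ge\frac{1-4\tau/m}{1+4\tau/m}\ge e^{-12\tau/m}.$$

Apply this $s$ times starting from each integer $j\ge0$ in $[b,m/2+\tau]$, and sum.

### 5.2 Results and Insights

**The dependence on diversity is tight for top-1.**

**Theorem 5.1.** *Let $k=1$ and $n\ge64\ln M$. There is a PPR recommender with independent actions and all popularities at most $9/M$ such that, for every integer $1\le s\le\sqrt{n\ln M}$,*

$$\Pr[\text{every explanation has size at least }s]\ge(1-1/M)\,e^{-12s\sqrt{(\ln M)/n}}.$$

*Proof.* Let the action vectors be uniform on $\{0,1\}^M$. The scores $B_a$ are then independent $\mathrm{Bin}(n,1/2)$ variables. Put $Y=\max_{a\ne1}B_a$ and $\rho=\Pr[B_1\ge Y]\ge1/M$. By symmetry, every popularity is at most $\rho$.

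Applying (6) conditionally on $Y$ gives

$$\Pr[B_1\ge Y+s]\ge(1-1/M)\,\rho\,e^{-12s\sqrt{(\ln M)/n}}.$$

The $M$ events that a given item leads by at least $s$ are disjoint and equally likely. Taking $s=1$ shows that $\rho\le2e^{3/2}/M<9/M$. Summing over the items gives the stated lower bound on the probability of a lead of at least $s$. Each deletion reduces the lead by at most one. ∎

Thus, for $9/M\le\delta\le1/8$, a guarantee that fails with probability at most $2\delta$ needs size $\Omega(\ln(1/\delta)\sqrt{n/\ln M})$. This matches Theorem 4.1 when also $n\ge\ln^3M$.

**The dependence on the list length is tight for $M=\Theta(k)$.**

**Theorem 5.2.** *Let $M=100k$ and $n=Mm$, where $m\ge64\ln M$ is an integer. There is a PPR recommender with independent actions and all popularities at most $9/M$ for which every explanation has size $\Omega(\sqrt{kn\ln k})$, with probability tending to 1 as $k\to\infty$.*

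*Proof.* Give each item $a$ a block of $m$ positions. An action in this block carries, with equal probability, either the all-ones vector or the vector whose only zero is in coordinate $a$. Let $B_a$ count the all-ones actions in block $a$. The $B_a$ are independent $\mathrm{Bin}(m,1/2)$ variables and determine the ranking. The popularity bound follows as in Theorem 5.1.

Suppose a deleted set $A$ contains $d_a$ actions with a zero in coordinate $a$. The score of $a$ becomes $n-|A|-m+B_a+d_a$. To evict the top item while leaving a nonempty history, $k$ other items must satisfy $d_a\ge\max_bB_b-B_a$.

Let $s=\lfloor\sqrt{m\ln M}/24\rfloor$. By (6), $\Pr[B_a\ge m/2+s]\ge M^{-1/2}/4$. Hence $\max_bB_b\ge m/2+s$, except with probability at most $e^{-\sqrt M/4}$.

By Hoeffding's inequality, the expected number of items with $B_a\ge m/2+s/2$ is at most $Me^{-s^2/(2m)}=o(k)$. So, with probability tending to 1, there are fewer than $k/2$ such items.

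On these two events, at least $k/2$ of the $k$ items need $d_a\ge s/2$. Thus $|A|\ge ks/4=\Omega(\sqrt{kn\ln k})$. Deleting the whole history also costs at least this much. ∎

For this instance $kp=0.09$, and Theorem 4.1 gives $O(\sqrt{kn\ln k})$ at constant $\delta$.

**Testing only deletions is not enough.** JOUST outputs only the user's own actions, but it evaluates histories that contain other actions. A black-box method cannot avoid this.

**Theorem 5.3.** *There is an absolute $c_0>0$ with the following property. Let $k=1$, $M\ge10$, $n\ge64\ln M$ and $Q\ge2$. Consider any randomized explainer whose only access to the recommender is at most $Q$ queries on subsets of the user's history. There is a recommender, with independent uniform actions and all popularities at most $9/M$, on which it finds an explanation of size at most $c_0n/(\ln M\ln(QM))$ with probability less than $1/3$.*

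*Proof.* We may assume that the size bound is at least 1. Put

$$s=\Big\lfloor\frac{1}{100}\sqrt{\frac n{\ln M}}\Big\rfloor,\qquad d=\Big\lfloor\frac{s^2}{8\ln(20M(Q+1))}\Big\rfloor.$$

For small enough $c_0$, we have $s\ge1$, and $d$ is at least the size bound. Also $d\le n/2$.

Let $\Sigma=\{0,1\}^M$ and choose secret uniform masks $\kappa_1,\dots,\kappa_n\in\Sigma$. The action $(i,z)$ carries the vector $z\oplus\kappa_i$. The recommender uses PPR if at most $d$ actions are missing, and returns item 1 otherwise. For every choice of masks, the popularities are those in Theorem 5.1.

By the proof of that theorem, the top item $a^*$ leads by at least $s$ with probability at least $0.9e^{-0.12}>0.79$. Condition on the history, the explainer's coins, and scores $(B_a)$ with such a lead. For each $a$, the set of positions carrying a 1 in coordinate $a$ is then uniform among the sets of size $B_a$.

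Fix a set $A$ with $|A|\le d$. Deleting it lowers the score of $a$ by a hypergeometric variable with mean $|A|B_a/n$. If all these variables equalled their means, the lead would remain at least $s/2$. So the top item changes only if one of them deviates by at least $s/4$. Hoeffding's inequality also holds for sampling without replacement [7]. It bounds this probability by

$$2Me^{-s^2/(8d)}\le\frac1{10(Q+1)}.$$

Now simulate the explainer, answering $a^*$ when at most $d$ actions are deleted and item 1 otherwise. Its queries and its output form at most $Q+1$ fixed sets. With probability at least $0.9$, none of those that delete at most $d$ actions changes the top item. In that case the real run equals the simulated run, and it fails.

The success probability, averaged over the masks, is therefore at most $0.21+0.1<1/3$. Some choice of masks does no better than this average. ∎

## 6 Dependent Actions

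The tournament itself does not need independence. Let $\mu$ be any population. Let $P$ be a Markov chain that is reversible with respect to $\mu$, and whose steps delete at most one action and add at most one. For fixed-length histories, one example is to redraw a random position from its conditional distribution. Define

$$\gamma_T=\mathbb E_{w\sim\mu}\operatorname{top}_k\Big(\big(\Pr[f(X_T)=a\mid X_0=w]\big)_{a\in I}\Big).$$

This is the best probability of predicting the top item $T$ steps ahead with $k$ guesses.

**Theorem 6.1.** *For every recommender, integer $T\ge1$ and $\delta\in(0,1)$, an explanation of size at most $(k+1)\sqrt{6T\ln(8k/\delta)}$ can be found for $X\sim\mu$ with probability at least $1-\gamma_T-\delta$. The expected number of recommender calls and simulated steps of $P$ is polynomial in $T$, $k$ and $1/\delta$.*

*Proof.* Put $\eta=\delta/(8k)$ and $s=\sqrt{6T\ln(1/\eta)}$. Define $\alpha$ by $(1-\alpha)^T=\eta$. Assign the items independently and uniformly to $K=\lceil16k/\delta^2\rceil$ classes. We use one entrant per class. For a class $b$, let

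$$h=\eta+(1-\eta)\mathbf 1[f\in b],\qquad \phi_j=\alpha\sum_{i\ge0}(1-\alpha)^iP^{i+j}h.$$

Then $\eta\le\phi_j\le1$, $\phi_0=\alpha h+(1-\alpha)\phi_1$, and $\phi_{j+1}=P\phi_j\le\phi_j/(1-\alpha)$. We first assume exact access to these functions.

*One step.* For a positive function $\phi$, define two kernels, following the discrete probability flow of [8]:

- $D_\phi$: at $x$, draw $y\sim P(x,\cdot)$. Move to $y$ with probability $(1-\phi(y)/\phi(x))_+$, and otherwise stay.
- $D^*_\phi$: at $y$, draw $x$ proportionally to $P(y,x)\phi(x)$. Move to $x$ with probability $(1-\phi(y)/\phi(x))_+$, and otherwise stay.

By reversibility,

$$\mu(x)\phi(x)D_\phi(x,y)=\mu(y)(P\phi)(y)D^*_\phi(y,x).\tag{7}$$

Indeed, for $x\ne y$ both sides equal $\mu(x)P(x,y)(\phi(x)-\phi(y))_+$. For $x=y$ both equal $\mu(x)\sum_zP(x,z)\min\{\phi(x),\phi(z)\}$.

*Hub and entrants.* To plant a user of class $b$, draw $G$ with $\Pr[G=i]=\alpha(1-\alpha)^i$. Apply $D_{\phi_0}$ a total of $G$ times, and then apply $D_{\phi_0},\dots,D_{\phi_{T-1}}$. The result is the hub $w$. Call this kernel $F_b$.

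To generate an entrant from $w$, apply $D^*_{\phi_{T-1}},\dots,D^*_{\phi_0}$. Then, at the current history $y$, stop with probability $\alpha h(y)/\phi_0(y)$. Otherwise apply $D^*_{\phi_0}$ and repeat this test. Call this kernel $F_b^*$.

The probability of continuing at $y$ is $(1-\alpha)\phi_1(y)/\phi_0(y)$. Multiplying (7) along a path and summing over paths therefore gives

$$\mu(x)h(x)F_b(x,w)=\mu(w)\phi_T(w)F^*_b(w,x).\tag{8}$$

Discard entrants whose top item is in the wrong class. Also discard those with $\max\{|x\setminus w|,|w\setminus x|\}>s$. Run the tournament on the rest. An explanation for $x$ is contained in the union of $x\setminus w$ and $k$ sets of the form $w\setminus x'$. Its size is thus at most $(k+1)s$.

*The user is rarely discarded.* Given a proposal $y$ at $x$, write $q=\min\{1,\phi(y)/\phi(x)\}$. For $\lambda\ge0$, the expected value of $e^{\lambda\mathbf 1[\text{move}]}\phi(\text{next history})/\phi(x)$ is

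$$q+q(1-q)e^\lambda\le\cosh^2(\lambda/2)\le e^{\lambda^2/4}.$$

Condition on any $G\le T$. There are at most $2T$ steps. The $T$ changes from $\phi_j$ to $\phi_{j+1}$ contribute a total factor of at most $1/\eta$. Since $\phi_0\le1$ and $\phi_T\ge\eta$, the number $N$ of moves satisfies

$$\mathbb Ee^{\lambda N}\le\eta^{-2}e^{T\lambda^2/2}.$$

Taking $\lambda=s/T$ gives $\Pr[N>s]\le\eta$. Also $\Pr[G>T]\le\eta$. So the user is discarded with probability at most $2\eta$.

*The user rarely survives.* Write $\phi_T^b$ for $\phi_T$ in class $b$. Let $\pi$ draw $w\sim\mu$ and generate all entrants from it. Since $h=1$ on the user's class, (8) shows that the planted bracket has density ratio $\phi_T^b(w)$ relative to $\pi$. By (3), the survival probability is at most $\mathbb E_\mu\operatorname{top}_k((\phi_T^b)_b)$.

Define the probability vector

$$\rho_a=\alpha\sum_i(1-\alpha)^iP^{T+i}\mathbf 1[f=a].$$

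Convexity of $\operatorname{top}_k$ and stationarity give $\mathbb E_\mu\operatorname{top}_k(\rho)\le\gamma_T$.

Let $e_b$ be the $\rho$-mass of class $b$ after removing its heaviest item. Then $\sum_be_b^2$ is at most the sum of $\rho_a\rho_{a'}$ over ordered pairs $a\ne a'$ in the same class. That sum has mean at most $1/K$ over the choice of classes. Since $\phi_T^b\le\eta+\sum_{a\in b}\rho_a$, Cauchy–Schwarz bounds the survival probability by

$$k\eta+\gamma_T+\sqrt{k/K}.$$

The exact algorithm thus fails with probability at most $\gamma_T+(k+2)\eta+\delta/4\le\gamma_T+5\delta/8$.

*Implementation.* Carry out the draw in $D^*_\phi$ by rejection sampling. The functions $\phi_j$ then enter only through coins with biases $\phi(x)$, $(1-\phi(y)/\phi(x))_+$ and $\min\{1,\alpha h(y)/\phi_0(y)\}$. Each bias is $(1/\eta)$-Lipschitz in each of its at most two $\phi$-values on $[\eta,1]$.

Rejection sampling accepts with probability at least $\eta$, and the stopping probability is at least $\alpha\eta$. So the expected number of coins is at most some $B=O(KT/\eta^2)$.

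For each coin, estimate its $\phi$-values by averaging $h$ over the endpoints of $\lceil(8B/(\eta\delta))^2\rceil$ fresh walks, each of expected length $O(T)$. The estimates lie in $[\eta,1]$, so the bound on the number of coins still holds. Each coin can be coupled to its exact version with disagreement probability at most $\delta/(4B)$. The failure probability increases by at most $\delta/4$. ∎

**Rapidly mixing populations.** Suppose that $P$ has absolute spectral gap $g>0$ and all popularities are at most $p$. Then

$$\sum_a\operatorname{Var}_\mu\big(P^T\mathbf 1[f=a]\big)\le(1-g)^{2T},$$

so $\gamma_T\le kp+\sqrt k\,(1-g)^T$. Theorem 6.1 then gives size $O(k\ell/\sqrt g)$ with failure probability at most $kp+\delta$.

**Users with different tastes.** Suppose each user draws a taste distribution from a Dirichlet prior of total weight $\kappa$, and then draws $n$ actions from it. Redrawing one position samples from the prior mean with probability $\kappa/(n-1+\kappa)$. Otherwise it copies a uniformly chosen other position.

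Run two copies of this chain with the same random choices. Their expected Hamming distance is multiplied by $1-\kappa/(n(n-1+\kappa))$ at each step. Such a contraction factor bounds the modulus of every nontrivial eigenvalue [9, Theorem 13.1]. We obtain explanations of size $O(k\ell\sqrt{n+n^2/\kappa})$, with the same failure probability.

## 7 Related Work

Explanations by deleting a user's own actions were introduced for PPR in [1]. They were extended heuristically to neural [2] and black-box [3] recommenders. Nguyen et al. [10] benchmark such methods for top-1 and top-$k$ outputs. Artelt et al. [11] treat the hardness of minimum counterfactuals. Those results concern worst-case inputs and exact or approximate minima, so they do not conflict with our population guarantees.

The closest existence result is due to Bar-Joseph and Ben-Or [6]. They show that, in a one-round game with $K$ outcomes, some outcome can be forced with high probability by hiding $O(K\sqrt{n\log n})$ inputs. The idea of erasing the positions at which nearby inputs disagree comes from their argument. Our planting step makes it algorithmic, and the shared numbers $U_i$ reduce the factor $k$ to $\sqrt k$.

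The closest algorithms are the substitution procedures of Mahloujifar and Mahmoody [4] and Etesami et al. [5], and the transports of Beigi et al. [12]. Coordinatewise coupling goes back to Marton [13]. Monte Carlo conditional expectations and multiplicative thresholds appear in [5]. The gain of $\sqrt{\ln(1/p)}$ parallels the isoperimetry of small sets in the cube [14].

Passing from an observation to a hub, and then generating companions from the hub, is the device behind the significance tests of Besag and Clifford [15]. The one-step kernels in Section 6 are discrete-time versions of those of Zhang et al. [8], and the tail estimate there has the form of Carne's bound [16]. The role of that section is to obtain explanations by deletion alone from such a flow.

## 8 Conclusions and Future Work

Short explanations by deletion do not depend on the algebra of PageRank. With independent actions from known distributions, any recommender that spreads its output over many items can be explained for most users in polynomial time. In the two regimes of Section 5, PageRank recommenders are already as hard to explain concisely as any recommender, up to constants.

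The running times are polynomials of high degree, and we make no claim of practical efficiency. We also leave open the exact size bound when $k$ is large and $M$ is much larger than $k$, and whether the factor $k$ for dependent actions can be reduced to $\sqrt k$.

## References

[1] A. Ghazimatin, O. Balalau, R. Saha Roy, G. Weikum. PRINCE: Provider-side interpretability with counterfactual explanations in recommender systems. WSDM 2020.

[2] K. H. Tran, A. Ghazimatin, R. Saha Roy. Counterfactual explanations for neural recommenders. SIGIR 2021.

[3] V. Kaffes, D. Sacharidis, G. Giannopoulos. Model-agnostic counterfactual explanations of recommendations. UMAP 2021.

[4] S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? ALT 2019.

[5] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA 2020.

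[6] Z. Bar-Joseph, M. Ben-Or. A tight lower bound for randomized synchronous consensus. PODC 1998.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.

[8] P. Zhang, H. Yin, C. Li, X. Xie. Formulating discrete probability flow through optimal transport. arXiv:2311.03886, 2023.

[9] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[10] Q.-H. Nguyen et al. From top-1 to top-K: A reproducibility study and benchmarking of counterfactual explanations for recommender systems. arXiv:2604.19663, 2026.

[11] A. Artelt, M. Olsen, K. Tierney. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455, 2026.

[12] S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. ISAAC 2025.

[13] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory 32, 1986.

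[14] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. Journal of Combinatorial Theory 1, 1966.

[15] J. Besag, P. Clifford. Generalized Monte Carlo significance tests. Biometrika 76, 1989.

[16] T. K. Carne. A transmutation formula for Markov chains. Bulletin des Sciences Mathématiques 109, 1985.
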